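\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{Multivalued Shattering by a Greedy Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cw}{\mathbf{c}}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of F\"uredi and Sali on multivalued
shattering.

A code $\C\subseteq\{0,1,\ldots,k-1\}^n$ $(i,j)$-\emph{shatters} a set $S$ of
coordinates if every pattern of $i$'s and $j$'s on $S$ extends to a codeword.
Assume that for each pair $i<j$ no set of size $s_{i,j}\ge 1$ is
$(i,j)$-shattered. The theorem bounds $|\C|$ by a sum of multinomial
coefficients, which counts the systems of disjoint coordinate sets $S_{i,j}$
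with $|S_{i,j}|<s_{i,j}$. We assign such a system to each codeword in one greedy
pass, and distinguish the systems of two codewords by looking at the first place
where the words differ. No induction on the length and no recurrence is needed.
For completeness we also show, by the known product construction, that the order
of magnitude is correct when $k$ and the $s_{i,j}$ are fixed.
\end{abstract}

\section{Introduction}
Write $[n]=\{1,2,\ldots,n\}$ and $(k)=\{0,1,\ldots,k-1\}$, where $n\ge1$ and
$k\ge2$. A \emph{code} is a set $\C\subseteq(k)^n$, its elements
$\cw=c_1c_2\ldots c_n$ are the \emph{codewords}, and $\C\vert_S$ is the set of
their restrictions to $S\subseteq[n]$. The set $S$ is \emph{shattered} if
$\C\vert_S=(k)^S$. For binary codes the basic result is the following.

\begin{thm}\label{thm:sauer}
{\rm [Sauer \cite{Sa}, Perles and Shelah \cite{Sh}, Vapnik and Chervonenkis
\cite{VC}]}\enskip
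A code $\C\subseteq\{0,1\}^n$ that shatters no $s$-element set has at most
$\sum_{r=0}^{s-1}\binom nr$ codewords.
\end{thm}

Karpovsky and Milman \cite{KM} and Steele \cite{St} found the corresponding
bound for $k\ge3$, where it is exponential in $n$. Polynomial bounds under
stronger hypotheses were given by Haussler and Long \cite{HL} and, recently, by
Hanneke, Meng, Moran and Shaeiri \cite{HMMS}.

F\"uredi and Sali \cite{FS} showed that one restriction for each pair of symbols
is enough. For $0\le i<j\le k-1$ a code $\C$ is said to $(i,j)$-\emph{shatter}
$S$ if
\[
  \{i,j\}^S\subseteq\C\vert_S .
\]
This property is preserved when $\C$ is enlarged or $S$ is made smaller, and
every nonempty code $(i,j)$-shatters the empty set. Our subject is the main
theorem of their paper.

\begin{thm}\label{thm:main}
{\rm [F\"uredi and Sali \cite{FS}]}\enskip
Fix $k\ge2$ and integers $s_{i,j}\ge1$ for $0\le i<j\le k-1$, and put
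$p=\sum_{i<j}(s_{i,j}-1)$. If for every $i<j$ the code $\C\subseteq(k)^n$
$(i,j)$-shatters no set of size $s_{i,j}$, then
\begin{equation}\label{eq:upper}
  |\C|\le\sum_{0\le\alpha_{i,j}\le s_{i,j}-1}
  \binom{n}{\alpha_{0,1},\alpha_{0,2},\ldots,\alpha_{k-2,k-1},\,
  n-\sum_{i<j}\alpha_{i,j}}=O(n^p).
\end{equation}
Moreover, as $n\to\infty$ there are codes that satisfy this hypothesis and have
\begin{equation}\label{eq:lower}
  |\C|=\Omega(n^p).
\end{equation}
\end{thm}

The sum runs over all vectors $(\alpha_{i,j})$ in the given range, and a term
with $\sum\alpha_{i,j}>n$ is zero. There are $\prod s_{i,j}\le2^p$ terms, each
at most $n^p$, which explains the estimate $O(n^p)$. Thus the largest size
$\forb(n,\vec s\,)$ of such a code is $\Theta(n^p)$.

We prove (\ref{eq:upper}) by an explicit injection. Section~\ref{sec:earlier}
compares the argument with earlier ones. The proof of Theorem~\ref{thm:main} is
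contained in Sections~\ref{sec:proof} and~\ref{sec:product}. It uses no other
result, not even Theorem~\ref{thm:sauer}.

\section{Earlier proofs and related injections}\label{sec:earlier}
Two proofs of (\ref{eq:upper}) appear in \cite{FS}. Both replace a code by
$1+\binom k2$ shorter ones: a projection, and a code of repeated words for each
pair of symbols. The \emph{branching proof} iterates this $n$ times, keeps track
of the total size, and lifts a sequence of branchings back to a shattered set of
the original code. The \emph{induction proof} lets both $n$ and $\vec s$ vary,
derives a recursive inequality for $\forb(n,\vec s\,)$, settles a base case, and
compares the result with the multinomial recurrence. Ellis, Liu and Sali
\cite{ELS} developed this induction for other forbidden configurations.

A third route goes through an older inequality. Call a product
$\prod_{t\in T}\{a_t,b_t\}$ with $T\subseteq[n]$ and $a_t\ne b_t$ a \emph{box}
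of $\C$ if it is contained in $\C\vert_T$; the case $T=\emptyset$ is allowed.
Vershynin \cite[Theorem 1.2]{Ve}, extending the binary result of Pajor
\cite{Pa}, showed that $\C$ has at least $|\C|$ boxes. This implies
(\ref{eq:upper}), since the coordinates at which a box has side $\{i,j\}$ form an
$(i,j)$-shattered set. The proof is again an induction on $n$. One cuts the code
into slices and compares the number of its boxes with the number of boxes of the
slices, counted with multiplicity.

These proofs are short, but each of them compares the counts belonging to
several codes and then iterates the comparison. We keep just one observation that
is common to all three: if the codewords having $i$ at position $t$ and those
having $j$ there both $(i,j)$-shatter $S$, then together they $(i,j)$-shatter
$S\cup\{t\}$. It is applied once. Our only count is that of systems of disjoint
sets, and shattering is needed for only one pair of symbols at a time. The sets
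we produce are shattered by their very definition, so nothing has to be lifted.

The idea of matching codewords with shattered sets is not new. In the binary
case Aharoni, Linial and Meshulam \cite{ALM} proved the existence of such
injections with additional containment conditions. Closest in spirit to our rule
are the order shattering of Anstee, R\'onyai and Sali \cite{ARS} and the
recursive descriptions of the lexicographic standard monomials of a point set
\cite{CM,FRR,ESS}, which also treat the coordinates in a fixed order. Our rule
tests ordinary shattering in a subset of the original code, in place of a
recursively defined property.

\section{Proof of the upper bound}\label{sec:proof}
For a word $u$ of length at most $n$, let $\C[u]\subseteq\C$ be the set of
codewords that begin with $u$.

\paragraph{Greedy proof.}
Given $\cw\in\C$, start with an empty set $S_{i,j}$ for each pair $i<j$, and
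apply the following rule for $t=n,n-1,\ldots,1$.
\begin{quote}
Let $j=c_t$. If there is an $i<j$ such that $\C[c_1\ldots c_{t-1}]$
$(i,j)$-shatters $S_{i,j}\cup\{t\}$, then add $t$ to $S_{i,j}$ for the least
such $i$.
\end{quote}
Call the final system $(S_{i,j})_{i<j}$ the \emph{record} of $\cw$. Its sets are
pairwise disjoint, $\cw$ equals $j$ on $S_{i,j}$, and $\C$ $(i,j)$-shatters
$S_{i,j}$, so $|S_{i,j}|<s_{i,j}$. The sum in (\ref{eq:upper}) is the number of
systems of disjoint subsets of $[n]$ of such sizes. It is therefore enough to
show that different codewords have different records.

Suppose that $\cw\ne\cw'$ have the same record. Let $t$ be the first position
where they differ, say $\cw$ begins with $ui$ and $\cw'$ with $uj$, where $i<j$.
Let $S=S_{i,j}\setminus[t]$; for both words this is the value of $S_{i,j}$ just
before step $t$. Both $\C[ui]$ and $\C[uj]$ $(i,j)$-shatter $S$. This is clear
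if $S$ is empty. Otherwise it follows from the tests passed at step $r=\min S$,
because $r>t$ gives
\[
  \C[c_1\ldots c_{r-1}]\subseteq\C[ui]\qquad\text{and}\qquad
  \C[c'_1\ldots c'_{r-1}]\subseteq\C[uj].
\]
Hence $\C[u]$ $(i,j)$-shatters $S\cup\{t\}$, and the rule for $\cw'$ adds $t$ to
some set $S_{h,j}$. But $\cw$ has the same record, so $c_t=j$, a contradiction.
\hfill$\Box$

\paragraph{An example.}
Let $\C$ consist of the six nonconstant words in $(3)^2$. The nonempty sets of
their records are as follows.
\[
\begin{array}{c|cccccc}
 \cw     & 01 & 02    & 10    & 12    & 20    & 21\\ \hline
 S_{0,1} &    &       & \{1\} & \{1\} &       & \{2\}\\
 S_{0,2} &    &       &       & \{2\} & \{1\} & \{1\}\\
 S_{1,2} &    & \{2\} &       &       &       &
\end{array}
\]
The record of $12$ corresponds to the product $\{0,1\}\times\{0,2\}$, which is
not a box of $\C$, as $00\notin\C$. Following a codeword through any of the three
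proofs of Section~\ref{sec:earlier} leads to a box of $\C$. So the greedy
injection differs from the maps obtained by unwinding those proofs.

\section{A product construction}\label{sec:product}
The lower bound in \cite{FS} comes from the product construction of Anstee,
Griggs and Sali \cite{AGS}, applied to extremal binary codes. We use the same
construction with the rows of an identity matrix in each factor.

\begin{prop}\label{prop:lower}
Let $s_{i,j}$ and $p$ be as in Theorem~\ref{thm:main}. If $n\ge p\ge1$, then
\[
  \forb(n,\vec s\,)\ge\lfloor n/p\rfloor^p .
\]
\end{prop}

\begin{proof}
Choose $p$ disjoint blocks of $\lfloor n/p\rfloor$ coordinates, and give each
block a type $(i,j)$, using the type $(i,j)$ exactly $s_{i,j}-1$ times. Take all
words that are $0$ outside the blocks and that have, in every block of type
$(i,j)$, one entry $j$ and all other entries $i$. There are
$\lfloor n/p\rfloor^p$ of them.

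Suppose that this code $(i,j)$-shatters $S$. Both $i$ and $j$ occur at each
coordinate of $S$, so $S$ is covered by the blocks of type $(i,j)$. Some codeword
equals $j$ on all of $S$, so $S$ meets each of these blocks at most once. Thus
$|S|\le s_{i,j}-1$.
\end{proof}

This gives (\ref{eq:lower}) for $p\ge1$. For $p=0$ a single codeword will do,
and Theorem~\ref{thm:main} is proved.

\section{Open problems}
F\"uredi and Sali asked for exact values of $\forb(n,\vec s\,)$, and our proof
does not narrow the gap between their bounds. For $k=3$ and $\vec s=(2,2,2)$,
Proposition~\ref{prop:lower} and (\ref{eq:upper}) give
\[
  \left(\tfrac1{27}-o(1)\right)n^3\le\forb(n,\vec s\,)\le(1+o(1))\,n^3 .
\]
Can the upper bound be improved by showing that certain records never occur
together in one code?

The bound of \cite{HMMS}, stated in terms of the Daniely--Shalev-Shwartz
dimension, was obtained by linear algebra, and its authors asked for a
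combinatorial proof. We do not know whether a greedy rule can provide one.

\end{document}
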